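# Mesh dependence of the active-set strategy for Young measures in non-convex variational problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The multilevel method of Carstensen and Roubíček computes a discrete Young measure using only those atoms at which a coarse Hamiltonian is maximal up to a tolerance. We study how small this tolerance can be. Consider mesh-size $h$, a grid of $(k+1)^n$ atoms whose truncation is inactive, a $C^2$ density and a convex lower-order term. A tolerance of order $\min\{1,h^{-n/2}/k\}$ then suffices. For a fixed quartic density on uniform meshes, and for every second dyadic $k$, we show that this order is attained if $n\ge3$, with lower-order terms depending on $h$ and $k$. In the plane it is attained up to a logarithm by one explicit problem with a piecewise affine solution. In both cases the method can activate a fixed fraction of all atoms. For the same density and grids we also find the worst-case number of active atoms under the best element-wise tolerances.

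*Mathematics Subject Classification:* 65K10, 65N30, 49J45

## 1. Introduction

Relaxation by Young measures turns the scalar problem

$$
\text{(P)}\qquad \text{minimise } \int_\Omega F(x,\nabla u)+G(x,u)\,dx\quad\text{subject to } u|_{\partial\Omega}=u_D
$$

into a convex one whenever $G(x,\cdot)$ is convex. The price is a large discretisation: for $\Omega\subset\mathbb R^n$, each finite element carries a grid of $(k+1)^n$ possible atoms. Carstensen and Roubíček [CR] therefore refine this grid level by level and keep only the atoms at which the previous Hamiltonian is within $\varepsilon$ of its maximum. They prove that, *on a fixed triangulation*, the necessary tolerance tends to zero as $k\to\infty$ [CR, Proposition 8 and Corollary 1]. This is their theoretical argument for efficiency [CR, Remark 6].

Bartels [B] combined the strategy with stress error estimates and adaptive meshes; see also [BR], and [BH] for optimal transport. The sufficient conditions for the tolerance in [CR, Proposition 6] and [BH, Proposition 4.1] presuppose a maximum-norm error bound, and the evidence for small active sets is experimental. We know of no earlier lower bound on how the tolerance depends on the mesh.

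The aim of this paper is to show that the restriction to a fixed triangulation is essential for $n\ge2$, and to quantify it. Put

$$\theta:=\min\{1,\;h^{-n/2}k^{-1}\}.$$

A monotonicity argument and an inverse estimate show that a tolerance $C\theta$ suffices (Sect. 3). Our main results say that the loss in this inverse estimate really occurs. They concern the density

$$F(s)=\sum_{i=1}^n f(s_i),\qquad f(t)=(t^2-1)^2, \tag{1.1}$$

which for $n=1$ is the one tested in [CR, Sect. 7], and the steps $k\to2k$ with $k$ an odd power of two.

Section 5 gives a planar problem with fixed data on a triangle. Its exact displacement lies in every finite element space used. Nevertheless at least $ck^2/\log k$ atoms per element are activated on average if $h\le1/k$, and at least $ck^2$ if $h\le1/k^2$. Section 6 shows that $\theta$ is the exact worst-case order for $n\ge3$; there $G$ is strictly convex but depends on $h$ and $k$. Section 7 counts the active atoms. Even with the best tolerance on each element, the worst case over all meshes and all $G$ covered by Sect. 3 has the order $k^{\max\{n/2,\,n-2\}}$.

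## 2. Discrete Young measures and admissible tolerances

Let $\Omega$ be a bounded polyhedral domain, triangulated by simplices $\Delta$ of volume at least $ch^n$, where $h\le1$. Let $U$ be the space of continuous element-wise affine functions, and $U^0$ its subspace with zero trace. Fix $m\ge2$, and let $S_k$ be the uniform grid of spacing $\delta:=2m/k\le1$ in $B_m:=[-m,m]^n$. We assume that $F$ and $G$ are Carathéodory functions and that

$$
\begin{gathered}
F(x,\cdot)\text{ is bounded in }C^2(B_m)\text{ uniformly in }x,\\
G(x,\cdot)\text{ is convex and }C^1,\qquad G(\cdot,u),\,G'(\cdot,u)\in L^1(\Omega)\text{ for all }u\in\mathbb R.
\end{gathered}\tag{2.1}
$$

Positive constants $c,C$ and the relation $\asymp$ never depend on $h$ or $k$.

The discrete relaxed problem of [CR], which we suppose feasible, is

$$
(\mathrm{RP}_k)\qquad
\begin{cases}
\text{minimise }\displaystyle\int_\Omega\Big[\int F(x,s)\,\nu_x(ds)+G(x,u)\Big]dx,\\[1mm]
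\text{subject to }u\in U,\quad u|_{\partial\Omega}=u_D,\quad \displaystyle\int s\,\nu_x(ds)=\nabla u(x),
\end{cases}
$$

where $\nu$ is an element-wise constant probability measure on $S_k$. This is a finite-dimensional convex problem with affine constraints. Write $F_\Delta$ for the mean of $F$ over $\Delta$. A feasible pair is optimal if and only if there is an element-wise constant multiplier $\lambda$ with

$$\operatorname{supp}\nu|_\Delta\subset\operatorname*{Argmax}_{s\in S_k}\,\big(\lambda|_\Delta\cdot s-F_\Delta(s)\big)\quad\text{for all }\Delta, \tag{2.2}$$

$$\int_\Omega\lambda\cdot\nabla v+G'(x,u)\,v\,dx=0\quad\text{for all }v\in U^0; \tag{2.3}$$

cf. [CR, Proposition 3].

We consider one refinement step. Let $(u_0,\nu_0,\lambda_0)$ solve $(\mathrm{RP}_k)$ and let $(u_1,\nu_1,\lambda_1)$ solve $(\mathrm{RP}_{2k})$. With $I_k$ the Q1 interpolation on $S_k$, the coarse Hamiltonian is $\mathcal H(x,s):=\lambda_0(x)\cdot s-I_kF_\Delta(s)$ for $x\in\Delta$. An element-wise constant tolerance $\varepsilon\ge0$ activates the set

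$$
\begin{gathered}
A(\varepsilon):=\{(x,s)\in\Omega\times S_{2k};\ \operatorname{gap}(x,s)\le\varepsilon(x)\},\\
\operatorname{gap}(x,s):=\max_{B_m}\mathcal H(x,\cdot)-\mathcal H(x,s).
\end{gathered}\tag{2.4}
$$

We call $\varepsilon$ *admissible* if some solution of $(\mathrm{RP}_{2k})$ is supported in $A(\varepsilon)$. Let $\mathcal N(\varepsilon)$ be the mean over $x\in\Omega$ of the number of active atoms. We study three quantities:

- $\varepsilon^*$, the least admissible constant tolerance;
- $\mathcal N_{\rm com}:=\mathcal N(\varepsilon^*)$, the count for the best common tolerance;
- $\mathcal N_{\rm loc}$, the minimum of $\mathcal N(\varepsilon)$ over all admissible element-wise tolerances.

All our bounds hold for every choice of $\lambda_0$.

The algorithm of [CR, Sect. 6] doubles a constant tolerance until the optimality conditions hold on the whole grid. It can stop only at an admissible tolerance. Its final problem thus has at least $\mathcal N_{\rm com}$ atoms per element on average, whatever the initial tolerance.

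Finally, we say that the truncation is *inactive* if

$$\text{all solutions of }(\mathrm{RP}_k)\text{ and }(\mathrm{RP}_{2k})\text{ have their atoms in }B_{m-1}. \tag{2.5}$$

## 3. An upper bound for the tolerance

The following proof adapts the monotonicity argument behind the stress estimates of [CP, B].

**Proposition 1.** *Suppose (2.1) and (2.5).*

(i) *There is an admissible tolerance $\varepsilon$ with $\|\varepsilon\|_{L^2}\le C/k$ and $\|\varepsilon\|_{L^\infty}\le C\theta$, where $C$ does not depend on $G$. In particular, $\varepsilon^*\le C\theta$.*

(ii) *If $n=1$ and $G'(x,\cdot)$ is Lipschitz uniformly in $x$, then $\varepsilon^*\le C/k$.*

*Proof.* Fix an element. For $a=0,1$ put $\phi_a(s):=\lambda_a\cdot s-F_\Delta(s)$, and let $s_a$ be any atom of $\nu_a$. By (2.2), the interpolation error, and comparison of $s_a$ with its grid neighbours,

$$\phi_a(s_a)\ge\max_{B_m}\phi_a-C\delta^2,\qquad|\nabla\phi_a(s_a)|\le C\delta. \tag{3.1}$$

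In particular, $\eta:=\lambda_1-\lambda_0$ is bounded. For a small fixed $t>0$ the point $s_0+t\eta$ lies in $B_m$, and Taylor's formula gives

$$\phi_1(s_0+t\eta)\ge\phi_0(s_0)+\eta\cdot s_0+\tfrac t2|\eta|^2-C\delta^2.$$

By (3.1), the left-hand side is at most $\phi_1(s_1)+C\delta^2\le\phi_0(s_0)+\eta\cdot s_1+2C\delta^2$. Hence $\eta\cdot(s_1-s_0)\ge\frac t2|\eta|^2-C\delta^2$. Integrate with respect to $\nu_0$, $\nu_1$ and $x$, and use (2.3) with $v=u_1-u_0$. This yields

$$\tfrac t2\|\eta\|_{L^2}^2+\int_\Omega\big(G'(x,u_1)-G'(x,u_0)\big)(u_1-u_0)\,dx\le C\delta^2. \tag{3.2}$$

The integral is non-negative. Since $S_k\subset S_{2k}$, we have $\phi_1(s_0)\le\phi_1(s_1)$, and so

$$\operatorname{gap}(x,s_1)\le\phi_0(s_0)-\phi_0(s_1)+C\delta^2\le\eta\cdot(s_1-s_0)+C\delta^2.$$

Thus $\varepsilon:=C(|\eta|+\delta^2)$ is admissible. It is bounded, element-wise constant, and $O(\delta)$ in $L^2$. This proves (i).

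In case (ii), (3.2) also gives $\|G'(\cdot,u_1)-G'(\cdot,u_0)\|_{L^2}\le C\delta$. Testing (2.3) with the hat functions shows that $\eta$ has total variation $O(\delta)$. Hence $\|\eta\|_{L^\infty}\le C\delta$. $\square$

## 4. A separable multi-well density

From now on $F$ is given by (1.1), and

$$m=3,\qquad k=2^j\text{ with }j\ge5\text{ odd},\qquad\delta=6/k. \tag{4.1}$$

The fractional part of $1/\delta$ is then $1/3$. So $f$ is minimal on the coarse one-dimensional grid exactly at $\pm\sigma_0$, and on the fine one exactly at $\pm\sigma_1$, where

$$\sigma_0=1-\delta/3,\qquad\sigma_1=1+\delta/6.$$

Note that $f''\ge6$ on $[\sigma_0,3]$. For $a=0,1$, let $W_a$ be the even function that vanishes on $[-\sigma_a,\sigma_a]$, interpolates $f-f(\sigma_a)$ piecewise affinely on the respective grid in $[\sigma_a,3]$, and equals $+\infty$ beyond $3$. Up to a constant, $W_a$ is the convex envelope of $f$ restricted to that grid.

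Since $F$ is separable, the marginals of $\nu$ can be optimised independently. Therefore

$$u_a\text{ minimises }\int_\Omega\sum_iW_a(\partial_iu)+G(x,u)\,dx,\qquad\lambda_{a,i}\in\partial W_a(\partial_iu_a). \tag{4.2}$$

The $i$-th marginal of $\nu_a$ is carried by $\pm\sigma_a$ if $|\partial_iu_a|\le\sigma_a$, and otherwise by at most two grid points adjacent to $\partial_iu_a$. In particular, every solution has at most $2^n$ atoms per element, and they lie in $B_2$ wherever all $|\partial_iu_a|\le3/2$.

Let $b$ be the slope of $W_0$ on $(\sigma_0,\sigma_0+\delta)$. For $0\le t\le1$ we have $f(1-t)\le4t^2$ and $f(1+t)\le9t^2$, while $f(1+t)\ge4t^2$ for all $t\ge0$. It follows that

$$
\begin{gathered}
\tfrac43\delta\le b\le4\delta,\qquad W_0(\sigma_0+y)\ge y^2\quad(y\ge0),\\
W_0(1+t)\le9(t+\delta)^2\quad(0\le t\le\tfrac12).
\end{gathered}\tag{4.3}
$$

For the second bound, use $W_0(\sigma_0+y)=by$ if $y\le\delta$, and $W_0(\sigma_0+y)\ge4(y-\delta/3)^2-4\delta^2/9$ otherwise. By convexity, every $\lambda\in\partial W_0(\sigma_0+y)$ satisfies

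$$\lambda\ge\max\{b,y\}\ \text{ if }y>0,\qquad\lambda\le0\ \text{ if }y<0. \tag{4.4}$$

**Lemma 1.** *Let $G(x,\cdot)$ be strictly convex, so that $u_1$ is unique. If $|\partial_iu_1|\le1$ on an element, then every admissible tolerance satisfies $\varepsilon\ge2|\lambda_{0,i}|$ there.*

*Proof.* As $1<\sigma_1$, the $i$-th marginal of every fine solution charges both $\sigma_1$ and $-\sigma_1$. Take an atom $s$ with $\lambda_{0,i}s_i\le0$. Reversing the sign of $s_i$ increases $\mathcal H$ by $2\sigma_1|\lambda_{0,i}|$. $\square$

**Lemma 2.** *On an element where $\nu_0$ has an atom in $B_2$, the number of atoms activated by $\varepsilon$ is $\asymp(1+k\min\{\varepsilon,1\}^{1/2})^n$.*

*Proof.* Let $s_0$ be that atom. Then $\operatorname{gap}(x,s_0)=0$, and (3.1) gives $\operatorname{gap}(x,s)\le C(|s-s_0|^2+\delta^2)$. This proves the lower bound.

By (2.2), $|\lambda_{0,i}|\le f'(3)$, so $\lambda_{0,i}=f'(t_i)$ for some $t_i$ with $1\le|t_i|\le3$. Now

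$$f(t)-f(t_i)-f'(t_i)(t-t_i)=(t^2-t_i^2)^2+2(t_i^2-1)(t-t_i)^2\ge(|t|-|t_i|)^2.$$

Thus $\operatorname{gap}(x,s)\ge\sum_i(|s_i|-|t_i|)^2-C\delta^2$, which proves the upper bound. $\square$

*Remark 1.* Take $u_D=x_1$ and $G=(u-x_1)^2$, on any mesh and in any dimension. Jensen's inequality gives $u_0=u_1=x_1$, so $\lambda_{0,1}=b$. Every admissible tolerance is then at least $2b$ everywhere. Hence Proposition 1(ii) is sharp, and $\mathcal N_{\rm loc}\ge ck^{n/2}$ for this problem.

In the next two sections $1/h$ is an integer and the mesh is the Kuhn triangulation, which cuts each cube of $h\mathbb Z^n$ into $n!$ simplices around the diagonal $(1,\dots,1)$. Each simplex has exactly one edge parallel to each axis, and the simplices around such a *lattice edge* have total volume $h^n$. The gradient term in (4.2) is thus the energy of a nonlinear electrical network. Moreover, each interior hat function has integral $h^n$, so Jensen's inequality gives

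$$\|v\|_{L^2}^2\le h^n\sum_{x\text{ a node}}v(x)^2\qquad(v\in U^0). \tag{4.5}$$

## 5. A planar example with fixed data

Consider

$$
\begin{gathered}
\Omega=\{x\in\mathbb R^2;\ -1<x_2<x_1<1\},\qquad g(x)=\max\{x_1,0\}+\max\{-x_2,0\},\\
G(x,u)=(u-g(x))^2,\qquad u_D=g|_{\partial\Omega}.
\end{gathered}\tag{5.1}
$$

The relaxed problem has minimum zero, with displacement $g\in U$ and atoms $(\pm1,\pm1)$. The hypotheses of [CR, Proposition 8] hold with $m=3$ on every mesh.

On the square $[0,1]\times[-1,0]$ the slopes of $g$ exceed the coarse wells by $\delta/3$. This produces a small flux, and the square meets the hypotenuse only at the origin. The proof turns this bottleneck into a lower bound for $\lambda_0$. It uses Moser's logarithmic test function [M] and the Pólya urn flow of [LeP].

**Proposition 2.** *For the data (1.1), (4.1), (5.1) and every integer $1/h$,*

$$\varepsilon^*\ge\frac{\log\big(1+2/(kh)\big)}{23\,\log(6/h)},\qquad\mathcal N_{\rm com}\ge ck^2\min\{\varepsilon^*,1\}.$$

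*Proof.* Since $|\partial_ig|\le1<\sigma_1$, we have $u_1=g$. By Lemma 1 it suffices to bound $\lambda_0$ from below.

Each set $\{|\partial_ig|=1\}$ has area $3/2$, and $W_0(1)=b\delta/3$. Comparing $u_0$ with $g$ in (4.2) gives

$$\int_\Omega\sum_iW_0(\partial_iu_0)\,dx+\|u_0-g\|_{L^2}^2\le\delta b\le\tfrac34b^2. \tag{5.2}$$

Put $\beta:=\delta/3$, $\rho:=\beta/h=2/(kh)$ and $w:=u_0-\sigma_0(x_1-x_2)$. Then $w=|x_1|$ on the hypotenuse, and $w\ge\beta$ on the two legs $x_1=1$ and $x_2=-1$.

Let $e$ run through the lattice edges not contained in $\partial\Omega$, directed rightwards or downwards, and let $d_e$ denote the increment along $e$. Let $\lambda_e$ be the component of $\lambda_0$ in the direction of $e$, averaged over the two adjacent triangles. Then $\lambda_e\in\partial W_0(\sigma_0+d_ew/h)$. Put $\Lambda:=\max_e|\lambda_e|$. At the nodes define

$$\bar w:=\min\{\max\{w,0\},\beta\},\qquad\zeta:=\frac1{h+\bar w}-\frac1{h+\beta},$$

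and set

$$p_e:=(-d_e\zeta)_+,\qquad X:=-h\sum_e\lambda_e\,d_e\zeta.$$

As $\zeta$ is a non-increasing function of $w$, (4.4) shows that every edge contributes a non-negative amount to $X$. It also gives

$$X\ge hb\sum_ep_e,\qquad X\ge\sum_e(d_ew)\,p_e\ge\sum_e\big(d_e\log(h+\bar w)\big)_+^2, \tag{5.3}$$

where we used $(t-s)(1/s-1/t)\ge\log^2(t/s)$ for $s,t>0$.

*Upper bound for $X$.* Let $z\in U^0$ agree with $\zeta$ at the interior nodes. Since $\zeta$ vanishes on the legs, its value at an interior node is at most the sum of the $p_e$ in the row of that node, and also at most the sum in its column. Multiplying these two bounds and summing over the nodes, we obtain from (4.5)

$$\|z\|_{L^2}^2\le h^2\sum_{e\text{ horizontal}}p_e\sum_{e\text{ vertical}}p_e\le\Big(\frac h2\sum_ep_e\Big)^2\le\Big(\frac X{2b}\Big)^2.$$

With (5.2), this gives $2\int_\Omega(u_0-g)z\,dx\le\frac{\sqrt3}2X$.

The difference $\zeta-z$ is supported on the nodes $(ih,ih)$ of the hypotenuse. Each of them meets at most two edges, and

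$$h\sum_i\zeta(ih,ih)\le\sum_{i\in\mathbb Z}\Big(\frac1{1+|i|}-\frac1{1+\rho}\Big)_+\le3\log(1+\rho).$$

Equation (2.3) reads $h\sum_e\lambda_ed_ez+2\int_\Omega(u_0-g)z\,dx=0$. Therefore

$$X\le\tfrac{\sqrt3}2X+6\Lambda\log(1+\rho). \tag{5.4}$$

*Lower bound for $X$.* Start a random path at the origin. From $(ih,-i'h)$ it moves right with probability $(i+1)/(i+i'+2)$, and down otherwise. By induction, after $r$ steps it is uniformly distributed on $r+1$ nodes. Stop it when it reaches a leg, which takes fewer than $2/h$ steps. Let $\pi_e$ be the probability that the stopped path uses $e$.

The edges that can occur in step $r+1$ have $\pi_e\le1/(r+1)$, and their probabilities sum to at most one. Hence $\sum_e\pi_e^2\le1+\log(2/h)\le\log(6/h)$. Along every path, $\log(h+\bar w)$ has the total increment $\log(1+\rho)$. By the Cauchy–Schwarz inequality and (5.3),

$$\log^2(1+\rho)\le\Big(\sum_e\pi_e\big(d_e\log(h+\bar w)\big)_+\Big)^2\le X\log(6/h).$$

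Together with (5.4) and Lemma 1, this gives

$$\varepsilon^*\ge2\Lambda\ge\frac{2-\sqrt3}6\cdot\frac{\log(1+\rho)}{\log(6/h)},$$

and $(2-\sqrt3)/6>1/23$.

Finally, $W_0(3/2)\ge1/4$. By (5.2), the set where some $|\partial_iu_0|$ exceeds $3/2$ has area at most $4\delta b\le16\delta^2<|\Omega|/2$. Lemma 2 applies on its complement and gives the bound for $\mathcal N_{\rm com}$. $\square$

*Remark 2.* If $h\le1/k$, then $\varepsilon^*\ge c/\log k$, so the method saves at most a factor $C\log k$ over the full grid. If $h\le1/k^2$, then $\varepsilon^*\ge1/69$. Hence the convergence $\varepsilon^*\to0$ proved in [CR] is not uniform in the mesh, even for one fixed problem on a convex domain.

*Remark 3.* We always have $\varepsilon^*\ge c\theta/\log(6/h)$. For $\delta\le h/6$ the exceptional set at the end of the proof is smaller than one triangle, so (2.5) holds. Thus Proposition 1(i) is sharp for $n=2$ up to a logarithm.

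## 6. Sharpness in three and more dimensions

The model for our construction is a known example from the theory of electrical flows: a single edge in parallel with $L$ disjoint paths of length $L$; see [SRS, Example 1.1]. A small voltage on each edge of the paths drives a current of order $L$ times larger through the single edge. We first fit a network with this behaviour into the lattice. We then choose the load so that refining the grid of atoms supplies the small voltages.

**Lemma 3.** *Let $n\ge3$. There are $c_0>0$ and $R\ge1$, depending only on $n$, with the following property. For every large $N$ there are an induced subgraph $\Gamma$ of the lattice $\{1,\dots,N\}^n$ and an edge $e_*$ of $\Gamma$, with endpoints $o^-$ and $o$, such that*

(i) *every path from $o$ to $o^-$ in $\Gamma-e_*$ has at least $L(N):=\lceil c_0N^{n/2}\rceil$ edges;*

(ii) *some random path from $o$ to $o^-$ in $\Gamma-e_*$ uses each edge $e$ with a probability $\pi_e$, where $\sum_e\pi_e^2\le R$.*

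*Proof.* For even $q$ put $r:=\lceil q^{n/(n-2)}\rceil$, and take the largest $q$ with $2qr\le N$. Then

$$q^n\asymp r^{n-2},\qquad N^n\asymp(qr)^n\asymp r^{2n-2}.$$

The lattice $\{0,\dots,q-1\}^n$ has a Hamiltonian cycle. Dilate it by two and insert the midpoints of its edges. This gives a cycle $p_1,\dots,p_K$ with $K=2q^n$, in which we give the midpoints odd indices. Two of its vertices are lattice neighbours only if they are consecutive.

Replace $p_j$ by the block $Q_j:=rp_j+\{1,\dots,r\}^n$. Remove from $Q_1$ the layer facing $Q_K$, and still call the remaining box $Q_1$. Put back one vertex $o$ of that layer, and let $o^-\in Q_K$ and $o^+\in Q_1$ be its two neighbours. Let $\Gamma$ be the graph induced by the blocks and $o$.

In $\Gamma-e_*$ the blocks form a chain. A path from $o$ to $o^-$ must cross each of $Q_3,Q_5,\dots,Q_{K-1}$ between opposite faces. Its length is at least $(q^n-1)(r-1)\asymp N^{n/2}$, which proves (i).

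For (ii), choose independent uniform points $\xi_j\in Q_j$. Join $\xi_j$ to $\xi_{j+1}$ by changing the coordinates in their natural order. This piece stays in the box $Q_j\cup Q_{j+1}$. It uses a given edge only if $n-1$ independent coordinates take prescribed values, which has probability at most $(r-1)^{1-n}$.

Join $o$ to $o^+$ by their edge. Join $o^+$ to $\xi_1$, and $\xi_K$ to $o^-$, by lattice paths that stay in the respective box and within a bounded distance of the straight segment. Such a piece passes an edge at distance $D\ge1$ from $o$ only if its random endpoint lies in a tube of length $Cr$ and radius $Cr/D$. This has probability at most $CD^{1-n}$. Altogether,

$$\pi_e\le Cr^{1-n}+C\big(1+\operatorname{dist}(e,o)\big)^{1-n},$$

with Euclidean distance. The squares have a bounded sum because $N^n\asymp r^{2n-2}$ and $2n-2>n$. $\square$

**Proposition 3.** *Let $n\ge3$, $\Omega=(0,1)^n$ and $u_D=0$, and suppose (1.1) and (4.1). Let $h$ and $1/k$ be sufficiently small, depending only on $n$, and let $0<\gamma\le1$. Then there is a load $\ell\in C_c^\infty(\Omega)$, depending on $h$, $k$ and $\gamma$, such that for*

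$$G(x,u)=\gamma u^2-\ell(x)u$$

*condition (2.5) and the following statements hold, with constants independent of $\gamma$.*

(i) $\varepsilon^*\ge c\min\{\theta,\ \gamma^{-1/2}(kh)^{-1}\}$.

(ii) *If $\gamma\le h^{n-2}$, every admissible tolerance is at least $c\theta$ on a union of elements of volume at least $c(k\theta)^{-2}$.*

(iii) *$\|\ell\|_{L^2}\le C\big((kh)^{-1}+\gamma h\big)$, and $\|\ell\|_{C^\alpha}\le C_\alpha h^{-\alpha}(\theta/h+\gamma h)$ for every integer $\alpha\ge0$.*

*Proof. Step 1: the network.* Put $\kappa:=1/(25600R)$ and

$$P:=\big\lfloor\kappa\min\{h^{-1},(\gamma h^2)^{-1/n}\}\big\rfloor.$$

Let $N$ be the largest integer below $P$ with $\delta L(N)\le1/10$, and write $L:=L(N)$ and $\tau:=\delta L$. As $h,\delta\to0$, $N$ tends to infinity uniformly in $\gamma$. We may therefore use Lemma 3 and assume $L\ge1/\kappa$. Then

$$\delta\le\kappa\tau,\qquad\tau\le\tfrac1{10},\qquad\gamma h^2P^n\le\kappa^2,\qquad\tau\asymp\min\{\theta,\gamma^{-1/2}(kh)^{-1}\}. \tag{6.1}$$

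Place $\lfloor P/(N+1)\rfloor^n$ copies of $\Gamma$ in $\{1,\dots,P\}^n$, translated by vectors of $(N+1)\mathbb Z^n$. We call the copies of $e_*$ *necks*, the other edges of the copies *inner*, and all remaining lattice edges *outer*. An outer edge has at most one endpoint in the union of the copies. Direct the necks from $o^-$ to $o$, and the other edges arbitrarily.

We identify $v\in U^0$ with the lattice function $V(z):=v(hz)/h$. The increment $d_eV$ is then the slope of $v$ along $e$.

*Step 2: the fine solution and the load.* Put $\pi_{e_*}:=1$ and $\pi(z):=\max_{e\ni z}\pi_e$. Let $\chi=\pm1$ be the chessboard colouring of $\Gamma$ with $\chi(o)=1$. On each copy define

$$V_0(z):=\chi(z)\Big(\frac{\sigma_0}2+\delta\Big\lceil1+\frac{L\pi(z)}8\Big\rceil\Big),\qquad V_1(z):=V_0(z)+\frac\delta2\min\{L,\operatorname{dist}_{\Gamma-e_*}(o,z)\},$$

and extend both functions by zero. Write $s_e:=d_eV_0$ and $s_e':=d_eV_1$, with a star in place of $e$ at a neck.

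On an edge $e=zz'$ of a copy, $s_e$ is a coarse grid point, and

$$1+\delta+\tfrac14\tau\pi_e\le|s_e|\le1+4\delta+\tfrac18\tau\big(\pi(z)+\pi(z')\big)\le1+\tfrac12\tau. \tag{6.2}$$

On inner edges, $s_e'-s_e\in\{0,\pm\delta/2\}$. At a neck, $s_*>0$ and $s_*'=s_*-\tau/2\in[0,1]$ by Lemma 3(i). Moreover, $|V_0|\le1/2+\tau/4$. Hence a function that is supported on the copies and differs from $V_0$ by at most $\tau$ has all its outer slopes in $(-\sigma_0,\sigma_0)$.

On inner edges let $\mu_e$ be the divided difference $f[s_e,s_e']$, understood as $f'(s_e)$ if $s_e'=s_e$. On the other edges let $\mu_e:=0$. Then $\mu_e\in\partial W_1(s_e')$ for every edge. With $v_1\in U^0$ corresponding to $V_1$, we choose $\ell$ so that

$$\int_\Omega\ell v\,dx=h^n\sum_e\mu_e\,d_eV+2\gamma\int_\Omega v_1v\,dx\qquad\text{for all }v\in U^0. \tag{6.3}$$

To do so, fix a smooth $\psi$, compactly supported inside a unit Kuhn simplex with vertex $0$, such that $\int\psi p=p(0)$ for all affine $p$. Put $\ell(x):=\sum_z\ell_z\psi(x/h-z)$. Here $hz$ runs through the interior nodes, and $h^n\ell_z$ is the right-hand side of (6.3) for the hat function at $hz$. The summands have disjoint supports, and

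$$|\ell_z|\le h^{-1}\sum_{e\ni z}|\mu_e|+2\gamma h.$$

By (6.2), $|\mu_e|\le C(\delta+\tau\pi(z)+\tau\pi(z'))\le C\theta$ on an inner edge $zz'$. The sum of the $\mu_e^2$ over one copy is thus at most $C(\delta^2N^n+\tau^2)\le C\delta^2N^n$. There are at most $(hN)^{-n}$ copies, so (iii) follows.

After division by $h^n$, and up to a constant, the functional in (4.2) is now

$$J_a(V)=\sum_e\big[W_a(d_eV)-\mu_e\,d_eV\big]+\gamma h^{-n}\|v-v_1\|_{L^2}^2.$$

The function $V_1$ minimises every term of $J_1$. Hence $u_1=v_1$.

*Step 3: the coarse energy of one copy.* Write $V=V_0+Y$ and $y_e:=d_eY$. Up to constants, the edge terms of $J_0$ are

$$
E_e(y_e):=\begin{cases}W_0(s_e+y_e)-W_0(s_e)-\mu_ey_e&\text{on inner edges},\\ W_0(s_e+y_e)&\text{otherwise.}\end{cases}
$$

Consider an inner edge; by symmetry we may assume $s_e>0$. At each coarse grid point $t\ge\sigma_0$,

$$f(t)-f(s_e)-\mu_e(t-s_e)=f[s_e,s_e',t]\,(t-s_e)(t-s_e')\ge(t-s_e)^2,$$

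because $f''\ge6$ and $|s_e'-s_e|\le\delta/2$. By interpolation, $E_e(y)\ge y^2$ whenever $s_e+y\ge\sigma_0$. By (6.2), this includes all $|y|\le\delta+\tau\pi_e/4$. Since $E_e$ is convex and $E_e(0)=0$, it is non-negative and satisfies

$$E_e(y)\ge\omega|y|-\omega^2\qquad\text{for all }y\in\mathbb R,\ 0\le\omega\le\tau\pi_e/4.$$

Let $\Sigma(Y)$ be the sum of the inner terms of one copy. Averaging over the random path gives $|y_*|\le\sum_{e\ne e_*}\pi_e|y_e|$. The choice $\omega=\tau\pi_e/(16R)$ therefore yields

$$\Sigma(Y)\ge\frac{\tau|y_*|}{16R}-\frac{\tau^2}{256R}\ge100\kappa\tau^2\qquad\text{if }|y_*|\ge\tau/8. \tag{6.4}$$

The energy of the copy is $E(Y):=\Sigma(Y)+W_0(s_*+y_*)$. It has a minimiser $Y^*$ with $0\le Y^*\le\tau$, as the following reductions show. If $y_*>0$, then $E(0)\le E(Y)$. If $y_*<-\tau$, multiplying $Y$ by $\tau/|y_*|$ does not increase $\Sigma$ and makes the neck term vanish. If $-\tau\le y_*\le0$, subtract the constant $Y(o)$ and truncate to $[0,-y_*]$. This preserves $y_*$ and does not increase $\Sigma$. The minimum over the remaining compact set exists.

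*Step 4: the coarse solution.* Use $V_0+Y^*$ on each copy, extended by zero, as a competitor for $J_0$. Its outer terms vanish. It differs from $V_1$ by at most $\tau$, at no more than $P^n$ nodes. By (4.5) and (6.1), its $L^2$ term is at most $\kappa^2\tau^2$.

Now let $V_0+Y$ represent the coarse solution $u_0$. The comparison shows that

$$E(Y)\le\min E+\kappa^2\tau^2\ \text{ on every copy},\qquad E_e(y_e)\le\kappa^2\tau^2\ \text{ on every outer edge}. \tag{6.5}$$

We claim that $s_*+y_*>1+\kappa\tau$ at every neck. If not, then $y_*\le-\tau/8$ there by (6.2). Replace $Y$ by $(1-\kappa)Y$ on that copy. By convexity and (6.4), $\Sigma$ falls by at least $100\kappa^2\tau^2$. The new neck slope lies between the old one and $1+2\kappa\tau$. By convexity, (4.3) and (6.1), the neck term rises by at most $W_0(1+2\kappa\tau)\le81\kappa^2\tau^2$. So $E$ falls by at least $19\kappa^2\tau^2$, which contradicts (6.5).

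Let the necks be parallel to the $i$-th axis. On every simplex containing a neck, (4.4) now gives $|\lambda_{0,i}|\ge\kappa\tau$, while $|\partial_iu_1|=s_*'\le1$. By Lemma 1, every admissible tolerance is at least $2\kappa\tau$ there. This proves (i).

If $\gamma\le h^{n-2}$, then $P\asymp1/h$ and $\tau\asymp\theta$. These simplices then have total volume $\asymp N^{-n}\asymp(\delta/\tau)^2$, which proves (ii).

It remains to check (2.5). We have $\min E\le W_0(s_*)\le9\tau^2$, so (6.5) gives $E_e(y_e)\le1/10$ on every edge. Suppose that $|s_e+y_e|\ge3/2$. On a neck or an outer edge, this implies $E_e\ge1/4$. On an inner edge with $s_e>0$, it implies either $E_e\ge y_e^2\ge1/5$ or $E_e\ge1/4-9\tau^2>1/10$, according to the sign of $s_e+y_e$. Thus all slopes of $u_0$ have modulus below $3/2$. So have those of $u_1$, and all atoms lie in $B_2$. $\square$

*Remark 4.* By (iii), the loads are bounded in $L^2$ whenever $h\ge1/k$. For any given $\alpha$ they are bounded in $C^\alpha$ once $k\ge h^{-\alpha-1-n/2}$ and $\gamma\le h^{\max\{\alpha,n\}}$. Thus a $C^\alpha$ bound on the load does not improve the factor $h^{-n/2}$ in Proposition 1.

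## 7. The number of active atoms

**Corollary 1.** *Suppose (1.1), (2.1), (2.5) and (4.1). Then, with constants independent of $G$,*

$$
\mathcal N_{\rm com}\le Ck^n\theta^{n/2},\qquad
\mathcal N_{\rm loc}\le C\begin{cases}k^{n/2}&\text{if }n\le4,\\ k^{n-2}\,\theta^{(n-4)/2}&\text{if }n\ge5.\end{cases}
$$

*On the Kuhn triangulation of the cube, for all sufficiently small $h$ and $1/k$, each of the following bounds is attained up to a constant by some strictly convex $G$ and affine $u_D$: the first for every $n\ge3$, and the second for every $n\ge1$. Here $G$ may depend on $h$ and $k$.*

*Proof.* The first bound follows from Proposition 1 and Lemma 2. For the tolerance $\varepsilon$ of Proposition 1, Lemma 2 also gives

$$\mathcal N_{\rm loc}\le C+Ck^n\int_\Omega\varepsilon^{n/2}\,dx.$$

For $n\le4$ the integral is at most $C\|\varepsilon\|_{L^2}^{n/2}$. For $n\ge5$ it is at most $\|\varepsilon\|_{L^2}^2\|\varepsilon\|_{L^\infty}^{(n-4)/2}$. This proves the second bound.

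For $n\ge3$, Proposition 3 with $\gamma=h^{n-2}$ and Lemma 2 give

$$\mathcal N_{\rm com}\ge ck^n\theta^{n/2},\qquad\mathcal N_{\rm loc}\ge c(k\theta)^{-2}k^n\theta^{n/2}.$$

The latter matches the upper bound for $n\ge5$. For $n\le4$, use Remark 1. $\square$

*Remark 5.* Let $n\ge3$ and $k^{-1}\le h\le k^{-2/n}$, so that $\theta=1$. The algorithm of [CR] then activates a fixed fraction of all atoms for some loads bounded in $L^2$, although every solution has at most $2^n$ atoms per element. If it starts from a tolerance of order $1/k$, as in [CR, Sect. 7], it needs at least $\log_2k-C$ corrections on a single level. For $n\ge4$, even ideal element-wise tolerances save only a factor of order $k^2$ in the worst case. In one dimension, by contrast, Proposition 1(ii) and Lemma 2 give $\mathcal N_{\rm com}\le C\sqrt k$ on every mesh when $G'$ is Lipschitz.

*Remark 6.* Two gaps remain. In the plane, the upper and lower bounds for $\varepsilon^*$ differ by a logarithm. For $n\ge3$ and the fixed modulus of convexity $\gamma=1$, Proposition 3 gives the factor $h^{-1}$ rather than $h^{-n/2}$. Our lower bounds concern the exact solution of the fine problem by the rule (2.4). They do not exclude other activation rules or inexact stopping tests.
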